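# Error Propagation When Only Stationary Policies Are Covered

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much approximate dynamic programming can amplify its errors when the sampling distribution covers every stationary policy, but not necessarily sequences of policies. Let $H=1/(1-\gamma)$, and measure errors and concentrability in $L_2$. For every evaluation step that averages multi-step returns, we show that the worst-case amplification is $\Theta(H^{5/2}\sqrt m)$, where $m\in[1,H]$ is the effective depth of the step. It is therefore $\Theta(H^{5/2})$ for value iteration and $\Theta(H^3)$ for policy iteration. If all actions are sampled equally at each state, the shape of the average matters too. At a given depth, the $\lambda$-return is then optimal up to a constant, with amplification $\Theta(H^{5/2}/\sqrt m)$, while the $n$-step return with $n\le H$ remains the worst possible. We also show that a published quadratic bound for value iteration fails by a factor of order $\sqrt H$.

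## 1 Introduction

Approximate Value Iteration (AVI) and Approximate Policy Iteration (API) alternate between choosing a greedy policy and evaluating it inexactly. AVI applies the Bellman operator of that policy once, and API applies it infinitely often. Between them lie modified policy iteration, which uses the $n$-step return, and $\lambda$-policy iteration, which averages these returns geometrically. An error propagation bound converts the evaluation errors $\varepsilon_k$ into a bound on the loss of the final policy.

The existing bounds hardly distinguish these algorithms. In supremum norm, all of them amplify errors by at most $2\gamma H^2$ [2, 3, 4], and this is attained for every $n$ [5]. In weighted norms, the analysis begun by Munos [6, 7] gives the following result, in which $\nu$ is the sampling distribution and $\rho$ weights the loss.

**Proposition 1** (Scherrer et al. [8, Theorem 1]). *Let $1/p+1/q=1$ and*
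$$c(t)=\sup_{\sigma_1,\dots,\sigma_t}\left\|\frac{d(\rho P^{\sigma_1}\cdots P^{\sigma_t})}{d\nu}\right\|_{q,\nu},$$
*where the supremum is over sequences of policies. For every $n$, the $n$-step iteration with exact greedy steps and $\|\varepsilon_k\|_{p,\nu}\le\varepsilon$ satisfies*
$$\limsup_{k\to\infty}\|Q^*-Q^{\pi_k}\|_{1,\rho}\le 2\varepsilon\sum_{t\ge1}t\gamma^tc(t).$$

For bounded $c(t)$, this is again of order $H^2$ whatever $n$ is. Xi and Xie [9] recently showed that, under such coverage, sampling noise alone can make fitted Q-iteration attain this order.

Proposition 1 requires $\nu$ to cover all sequences of policies, although the algorithms only ever return a stationary one. Farahmand, Munos and Szepesvári [1, Section 5.4] drew attention to the number of free policies in a concentrability coefficient. Their API coefficients contain one or two policies besides the optimal one, and their AVI coefficient contains just one. We follow this idea to its end: **what is the worst-case loss if only stationary policies are known to be covered?**

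For $p=q=2$, the following table gives the largest possible ratio of the loss to the product of the concentrability coefficient and the error. Each entry is exact up to a universal constant.

| Evaluation step | Arbitrary $\nu$ | $\nu$ uniform over actions |
|---|---|---|
| AVI | $H^{5/2}$ | $H^{5/2}$ |
| $n$-step return, $n\le H$ | $H^{5/2}\sqrt n$ | $H^{5/2}\sqrt n$ |
| $\lambda$-return, $m=1/(1-\lambda\gamma)$ | $H^{5/2}\sqrt m$ | $H^{5/2}/\sqrt m$ |
| API, approximation error | $H^3$ | $H^2$ |
| API, Bellman residual | $H^2$ | $H^2$ |

There are three contributions. (1) For arbitrary $\nu$, we determine the amplification of every average of multi-step returns, for every $1\le p<\infty$ (Sections 3 and 4). (2) In the norm used by [1], which is uniform over actions, we show that modified policy iteration can be polynomially worse than both AVI and API, and that $\lambda$-returns are optimal among all averages of the same depth. (3) We give a counterexample to the AVI bound of [1] and find the correct power of $H$. Section 5 discusses the last two points.

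## 2 Background

Consider a Markov Decision Process (MDP) with measurable state space $\mathcal X$, finite action set $\mathcal A$, transition kernel $P$, bounded reward $r$, and discount factor $\gamma\in(0,1)$. A *policy* is a measurable map $\pi:\mathcal X\to\mathcal A$. For bounded measurable $Q$ on $\mathcal Z=\mathcal X\times\mathcal A$, let
$$(P^\pi Q)(x,a)=\int Q(y,\pi(y))P(dy|x,a),\qquad T^\pi Q=r+\gamma P^\pi Q,\qquad T^*Q=\max_\pi T^\pi Q.$$
The fixed points of $T^\pi$ and $T^*$ are $Q^\pi$ and $Q^*$, and $\pi^*$ is an optimal policy. We use the same symbols for the corresponding operators on functions of the state.

Throughout, $\rho$ and $\nu$ are distributions on $\mathcal Z$, $\mu f$ means $\int f\,d\mu$, $1\le p<\infty$, and $1/p+1/q=1$. We call $\nu$ *action-uniform* if it is the product of a distribution on $\mathcal X$ and the uniform distribution on $\mathcal A$.

Let $w$ be a distribution on $\{1,2,\dots,\infty\}$, and put $(T^\pi)^\infty Q=Q^\pi$. *Approximate optimistic policy iteration* [3] generates bounded functions by
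$$\pi_k\text{ greedy w.r.t. }Q_{k-1},\qquad Q_k=\sum_nw_n(T^{\pi_k})^nQ_{k-1}+\varepsilon_k\qquad(k\ge1).\tag{1}$$
The choices $w_1=1$, $w_n=1$ and $w_\infty=1$ give AVI, the $n$-step return and API. The $\lambda$-return has $w_n=(1-\lambda)\lambda^{n-1}$, with $\lambda=1$ meaning API. We write
$$\mathrm{Loss}_K=\|Q^*-Q^{\pi_{K+1}}\|_{1,\rho}.$$

Let $N\sim w$. The evaluation step contracts by $\beta=\mathbb E\gamma^N$, and its *effective depth* is $m=H(1-\beta)\in[1,H]$. We also use
$$L=\frac1{1-\beta}=\frac Hm,\qquad \Phi=H^2mL^{1/p}=H^{2+1/p}m^{1/q},$$
and two measures of how peaked $w$ is:
$$w_*=\max_{n<\infty}\gamma^nw_n,\qquad h=\sup_{n<\infty,\ \mathbb P(N\ge n)>0}\gamma^{n/2}\,\mathbb P(N=n\mid N\ge n).$$

## 3 Approximate Optimistic Policy Iteration

Put $\eta=\gamma^{1/2}$ and $\zeta=\gamma^{1/4}$, so that $(1-\eta)^{-1}\le2H$ and $(1-\zeta)^{-1}\le4H$.

**Definition 2** (Concentrability of Stationary Policies). *With $\omega^\pi=(1-\eta)\sum_{t\ge0}\eta^t\rho(P^\pi)^t$, let*
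$$C=\sup_\pi\sup_{t\ge0}\left\|\frac{d(\rho(P^\pi)^t)}{d\nu}\right\|_{q,\nu},\qquad \bar C=\sup_\pi\left\|\frac{d\omega^\pi}{d\nu}\right\|_{q,\nu}.$$
*A norm is taken to be infinite if the derivative does not exist.*

By convexity, $\bar C\le C$. Our upper bounds use $\bar C$ and our lower bounds use $C$, so the resulting orders hold for both.

**Theorem 3** (Upper Bounds). *Let $\bar C<\infty$, $\mathcal E=\max_{1\le k\le K}\gamma^{(K-k)/4}\|\varepsilon_k\|_{p,\nu}$, and $R_K=2H\gamma^{K+1}\|Q^*-Q_0\|_\infty$.*

*(a) Every run of (1) satisfies*
$$\mathrm{Loss}_K\le264\,\Phi\,\bar C\mathcal E+R_K.$$

*(b) If $\nu$ is action-uniform, then*
$$\mathrm{Loss}_K\le264\,(H^2+h\Phi)\,\bar C\mathcal E+R_K.$$

*(c) For API with errors defined instead as the Bellman residuals $\varepsilon_k=Q_k-T^{\pi_k}Q_k$, and any $\nu$,*
$$\mathrm{Loss}_K\le16H^2\bar C\mathcal E+\gamma^K\|Q^*-Q^{\pi_1}\|_\infty.$$

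The proof changes measure once for a whole trajectory, rather than once for each time step. The tool for this is the classical optimality of stationary policies. Zhang et al. [10] also use an auxiliary discounted problem to compare stationary and non-stationary policies.

**Lemma 4.** *Let $\sigma_1,\sigma_2,\dots$ be policies, $\mu_t=\rho P^{\sigma_1}\cdots P^{\sigma_t}$, and $f\ge0$ be bounded and measurable. Then*
$$\sum_{t\ge1}\eta^t\mu_tf\le2H\bar C\|f\|_{p,\nu}.\tag{2}$$
*If $\nu$ is action-uniform, $f$ may be replaced on the left by $\hat f(x,a)=\max_{a'}f(x,a')$.*

*Proof.* The MDP with reward $f$ and discount $\eta$ has an optimal stationary policy $\pi$. The left side is thus at most $\sum_{t\ge1}\eta^t\rho(P^\pi)^tf\le2H\omega^\pi f$, and Hölder's inequality gives (2).

For the second claim, take $\pi$ optimal for the reward $\hat f$, and let $\tilde f(x,a)=\hat f(x,a)\mathbf 1\{a=\pi(x)\}$. Then $\rho(P^\pi)^t\hat f=\rho(P^\pi)^t\tilde f$ for $t\ge1$, and action-uniformity gives $\|\tilde f\|_{p,\nu}\le\|f\|_{p,\nu}$. $\square$

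*Proof of Theorem 3.* We begin with the point-wise recursions of [3, 8]. Write $\Gamma_k=\gamma P^{\pi_k}$, $\Gamma_*=\gamma P^{\pi^*}$, $\Delta_k=Q^*-Q_k$ and $b_k=Q_k-T^*Q_k$. We have $Q^*-T^*Q_k\le\Gamma_*\Delta_k$ and $Q_k-Q^{\pi_{k+1}}=(I-\Gamma_{k+1})^{-1}b_k$. Hence
$$Q^*-Q^{\pi_{k+1}}\le\Gamma_*\Delta_k+\sum_{j\ge1}\Gamma_{k+1}^jb_k.\tag{3}$$

Let $W_k=\sum_{n<\infty}w_n\Gamma_k^n$ and $S_k=\sum_{j\ge0}\mathbb P(N>j)\Gamma_k^j$, so that $(I-\Gamma_k)S_k=I-W_k$. Equation (1) reads $Q_k=Q_{k-1}-S_kb_{k-1}+\varepsilon_k$. With $u_k=(I+\Gamma_k)|\varepsilon_k|$, it follows that
$$\Delta_k\le\Gamma_*\Delta_{k-1}+(S_k-I)b_{k-1}-\varepsilon_k,\qquad b_k\le Q_k-T^{\pi_k}Q_k\le W_kb_{k-1}+u_k.$$
Set $\alpha_{0j}=1$, and $\alpha_{ij}=\mathbb P(N>j)$ for $i\ge1$. Unrolling the two recursions and using (3) gives
$$Q^*-Q^{\pi_{K+1}}\le\Gamma_*^{K+1}\Delta_0+\sum_{i=1}^K\Gamma_*^i|\varepsilon_{K+1-i}|+\sum_{i=0}^K\sum_{j\ge1}\alpha_{ij}\Gamma_*^i\Gamma_{K+1-i}^jb_{K-i},\tag{4}$$
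$$b_k\le W_k\cdots W_1b_0+\sum_{l=0}^{k-1}W_k\cdots W_{k-l+1}u_{k-l}.\tag{5}$$
All operators in (4) are positive, so we may substitute (5).

Since $\sum_{j\ge1}\mathbb P(N>j)\gamma^j=H(\gamma-\beta)$, the total weight on $b_0$ is
$$\gamma H\beta^K+H(\gamma-\beta)\sum_{i=1}^K\gamma^i\beta^{K-i}=H\gamma^{K+1}.$$
As $\|b_0\|_\infty\le(1+\gamma)\|\Delta_0\|_\infty$, the terms containing $\Delta_0$ or $b_0$ contribute at most $R_K$. By (2), $\rho\Gamma_*^i|\varepsilon_{K+1-i}|\le2H\bar C\zeta^i\mathcal E$. Therefore
$$\mathrm{Loss}_K\le R_K+8H^2\bar C\mathcal E+\sum_{i=0}^{K-1}\sum_{j\ge1}\alpha_{ij}\sum_{l=0}^{k-1}B_{ijl},\tag{6}$$
where $k=K-i$ and
$$B_{ijl}=\rho\,\Gamma_*^i\Gamma_{k+1}^jW_k\cdots W_{k-l+1}u_{k-l}.$$

Fix $i$ and $j$. Draw $N_1,N_2,\dots$ independently from $w$, and let $\tau_l=i+j+N_1+\dots+N_l$. Consider the policy sequence that uses $\pi^*$ for $i$ steps, $\pi_{k+1}$ for $j$ steps, $\pi_k$ for $N_1$ steps, $\pi_{k-1}$ for $N_2$ steps, and so on, ending with $\pi_1$ forever. Let $\mu_t$ be its distributions, conditionally on the $N_l$. Terms at infinite times are read as zero. Define the random functions
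$$f=\max_{0\le l<k}\eta^{\tau_l}|\varepsilon_{k-l}|,\qquad f'=\max_{1\le l<k}\eta^{\tau_{l-1}}|\varepsilon_{k-l}|,$$
with $f'=0$ if $k=1$.

We have $\|\varepsilon_{k-l}\|_{p,\nu}\le\zeta^{-(i+l)}\mathcal E$, and both $\tau_l$ and $\tau_{l-1}$ are at least $i+l$. Also $1-\mathbb E\zeta^N\ge(1-\beta)/4$. Bounding the $p$-th power of a maximum by the sum of the $p$-th powers, and using Jensen's inequality, we get
$$\max\{\mathbb E\|f\|_{p,\nu},\ \mathbb E\|f'\|_{p,\nu}\}\le\zeta^{i+j}\mathcal E\Big(\sum_{l\ge0}(\mathbb E\zeta^N)^l\Big)^{1/p}\le4L^{1/p}\zeta^{i+j}\mathcal E.\tag{7}$$
Moreover, $\sum_{j\ge0}\mathbb P(N>j)\zeta^j=(1-\mathbb E\zeta^N)/(1-\zeta)\le4m$, so
$$\sum_{i\ge0}\sum_{j\ge1}\alpha_{ij}\zeta^{i+j}\le4H+4H(4m-1)=16Hm.\tag{8}$$

Part (a): Step $\tau_l+1$ uses $\pi_{k-l}$. Thus
$$B_{ijl}=\mathbb E\big[(\gamma^{\tau_l}\mu_{\tau_l}+\gamma^{\tau_l+1}\mu_{\tau_l+1})|\varepsilon_{k-l}|\big].$$
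The finite $\tau_l$ are distinct, so (2) and (7) give
$$\sum_lB_{ijl}\le2\,\mathbb E\sum_{t\ge1}\eta^t\mu_tf\le16HL^{1/p}\zeta^{i+j}\bar C\mathcal E.$$
By (8), the last term of (6) is at most $256\Phi\bar C\mathcal E$. Since $H^2\le\Phi$, this proves (a).

Part (b): Let $e_k(x,a)=\max_{a'}|\varepsilon_k(x,a')|$. This function ignores the action, so $P^\pi e_k$ does not depend on $\pi$. Hence $u_k\le(I+\gamma P^\pi)e_k$ for *every* $\pi$. For the terms with $l=0$, Lemma 4 gives
$$\sum_{j\ge1}\alpha_{ij}B_{ij0}\le2\sum_{j\ge1}\rho\,\Gamma_*^i\Gamma_{k+1}^je_k\le4H\zeta^i\bar C\mathcal E.$$
These sum over $i$ to at most $16H^2\bar C\mathcal E$.

For $l\ge1$, expand the last factor $W_{k-l+1}$ and use $w_n\gamma^n\le h\eta^n\mathbb P(N_l\ge n)$. The event $\{N_l\ge n\}$ is independent of $N_1,\dots,N_{l-1}$, and on this event $\mu_{\tau_{l-1}}(P^{\pi_{k-l+1}})^n=\mu_{\tau_{l-1}+n}$. Consequently,
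$$B_{ijl}\le h\,\mathbb E\sum_{\tau_{l-1}<t\le\tau_l}(\eta^t\mu_t+\eta^{t+1}\mu_{t+1})(\eta^{\tau_{l-1}}e_{k-l}).$$
These time intervals are disjoint. Lemma 4 and (7) therefore give
$$\sum_{l\ge1}B_{ijl}\le2h\,\mathbb E\sum_{t\ge1}\eta^t\mu_t\widehat{f'}\le16hHL^{1/p}\zeta^{i+j}\bar C\mathcal E.$$
Now (6) and (8) prove (b).

Part (c): Here $b_k\le\varepsilon_k$ and $\Delta_k=Q^*-Q^{\pi_k}-(I-\Gamma_k)^{-1}\varepsilon_k$. So (3) yields the recursion of [6],
$$Q^*-Q^{\pi_{k+1}}\le\Gamma_*(Q^*-Q^{\pi_k})+\sum_{j\ge0}\Gamma_*\Gamma_k^j|\varepsilon_k|+\sum_{j\ge1}\Gamma_{k+1}^j|\varepsilon_k|.$$
After unrolling, each of the two sums is preceded by $\rho\Gamma_*^i$ with $i=K-k$. By (2), each then contributes at most $2H\zeta^i\bar C\mathcal E$. Summing over $i$ proves (c). $\square$

The proof of Part (a) applies unchanged to iterations on state-value functions, with $\rho$ and $\nu$ distributions on $\mathcal X$.

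## 4 Lower Bounds

Fix $\gamma$ and $p$. The *amplification* $A(w)$ is the smallest constant such that
$$\mathrm{Loss}_K\le A(w)\,C\max_{k\le K}\|\varepsilon_k\|_{p,\nu}$$
for all MDPs, all $\rho,\nu$ with $C<\infty$, all $K$, and all runs of (1) started at $Q_0=Q^*$. Define $A^{\mathrm u}(w)$ in the same way with $\nu$ action-uniform.

**Theorem 5** (Lower Bounds). *Let $H\ge8$. The following hold for every $w$, and are witnessed by finite MDPs with three actions.*

*(a) $A(w)\ge\Phi/64$.*

*(b) $A^{\mathrm u}(w)\ge\max\{H^2/8,\ w_*\Phi/128\}$.*

*(c) For API with Bellman residual errors, the amplification is at least $H^2/32$, even for action-uniform $\nu$.*

Together with Theorem 3, this gives $A(w)=\Theta(H^{2+1/p}m^{1/q})$ for all $w$.

The construction starts from the chain of Bertsekas and Tsitsiklis [2, Example 6.4], also used in [5]. Their errors sit where a stationary policy can remain forever. We add side branches, which allow the same loss to be caused by errors on pairs that a stationary policy visits at most once.

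*Proof.* We use two error schemes. Let $J=\lceil H\rceil$ and $\theta=1/(8L)$, and choose a finite $s\ge1$ with $\gamma^sw_s=w_*$.

- In Scheme A, put $\chi=1$ and $\kappa=0$.
- In Scheme B, which is used only if $w_*\ge8/H$, put $\chi=0$ and $\kappa=1/(\theta w_*)$.

In both schemes,
$$\theta\kappa w_*+\chi=1,\qquad\theta\kappa+\chi\le H/8.\tag{9}$$

**The MDP.** There is an entry state $o$, a chain $x_0,\dots,x_J$, and a branch $y_{j,1},\dots,y_{j,s}$ for each $1\le j\le J$. The actions are *stay*, *probe* and *move*, and ties are broken in that order. Let
$$z_j=-\tfrac12H^2(1-\gamma^j),\qquad\text{so that}\qquad z_j=\gamma z_{j-1}-H/2.$$
At $x_j$ with $j\ge1$, the actions act as follows.

| Action | Next state | Reward |
|---|---|---|
| stay | $x_j$ | $(1-\gamma)z_j$ |
| probe | $y_{j,1}$ with probability $\theta$, otherwise $x_{j-1}$ | $\gamma\theta z_{j-1}+H/4$ |
| move | $x_{j-1}$ | $0$ |

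Elsewhere the transitions ignore the action. The state $o$ leads to $x_J$ with probability $1/H$, and otherwise to itself. Each branch is traversed in order and then leads to $x_0$, which is absorbing. The remaining rewards are zero, except that $r(y_{j,s},\text{stay})=-\kappa$. We take $\rho$ uniform on $\{o\}\times\mathcal A$.

**The errors.** Let $j_k$ be the largest $j$ with $\pi_k(x_j)=\text{stay}$. It exists because $\pi_k(x_0)=\text{stay}$. For $k=2,3,\dots$, until $j_k=J$, we place the following errors.

- Scheme A: $\varepsilon_k=-1$ at $(x_{j_k+1},\text{probe})$.
- Scheme B: $\varepsilon_{k-1}=-\kappa$ at $(y_{j_k+1,s},\text{probe})$ and $(y_{j_k+1,s},\text{move})$.

All other errors are zero. Scheme B is not circular, since an error $\varepsilon_{k-1}$ on a branch does not affect $\pi_k$ on the chain.

**The run.** Define state functions by $U_0=V^*$ and $U_k=\sum_nw_n(T^{\pi_k})^nU_{k-1}$, and let $\delta_k=U_k-T^{\pi_{k+1}}U_k$. With $W_k$ now acting on state functions, $U_k-V^{\pi_k}=W_k(U_{k-1}-V^{\pi_k})$. Applying $I-\Gamma_k$ gives
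$$U_k-T^{\pi_k}U_k=W_k\delta_{k-1}.\tag{10}$$
We prove three statements by induction on $k\ge2$, up to the first $k$ with $j_k=J$.

1. $Q_t=r+\gamma PU_t+\varepsilon_t$ for $t<k$, where $\varepsilon_0=0$, and $\varepsilon_{k-1}(x_i,\pi_k(x_i))=0$ for all $i$.
2. $j_2<\dots<j_k$.
3. $\delta_{k-1}(x_i)\le L$ for all $i\ge j_k$.

The policy $\pi_1$ is optimal, so $U_1=V^*$ and $Q_1=Q^*+\varepsilon_1$. Since $\varepsilon_1$ vanishes on the chain, so does $\delta_1$. This settles $k=2$.

Suppose the statements hold at $k$ and that $j=j_k<J$. Write $x=x_j$, $x'=x_{j+1}$, $y=y_{j+1,1}$ and $z=z_j$.

By statement 2, no error before iteration $k-1$ has touched a branch of index greater than $j$. Thus $U_{k-1}=0$ on those branches. In Scheme B, all actions at $y_{j+1,s}$ have $Q_{k-1}$-value $-\kappa$, so $\pi_k$ chooses stay there. In both schemes, then, $\varepsilon_{k-1}$ vanishes on the actions chosen by $\pi_k$. This implies $(T^{\pi_k})^nQ_{k-1}=r+\gamma P(T^{\pi_k})^nU_{k-1}$, and hence
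$$Q_k=r+\gamma PU_k+\varepsilon_k.$$
On those branches and at $x_0$, the function $\delta_{k-1}$ is zero except for $\delta_{k-1}(y_{j+1,s})=\kappa$. Also, $-\kappa\le U_k(y)\le0$.

Let $g=U_{k-1}(x)-z$. Since $\pi_k$ stays at $x$, we have $g=H\delta_{k-1}(x)$ and $U_k(x)=z+\beta g$. Statement 3 gives $\theta g\le H/8$. The error $\varepsilon_{k-1}$ vanishes at $x'$, so
$$Q_{k-1}(x',\text{probe})-Q_{k-1}(x',\text{move})=H/4-\gamma\theta g>0.$$
By the maximality of $j$, it follows that $\pi_k(x')=\text{probe}$. Put
$$v=(T^{\pi_k}U_k)(x')=\gamma z+H/4+\gamma(1-\theta)\beta g+\gamma\theta U_k(y).$$
From $x'$, the policy $\pi_k$ either remains at $x$ from the first step on, with probability $1-\theta$, or visits $y_{j+1,s}$ at step $s$. So (9) and (10) give
$$U_k(x')=v+(1-\theta)\beta(1-\gamma)g+(1-\chi).$$

At $x'$, the $Q_k$-values of stay, probe and move are respectively
$$(1-\gamma)z_{j+1}+\gamma U_k(x'),\qquad v-\chi,\qquad\gamma(z+\beta g).$$
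By (9),
$$Q_k(x',\text{probe})-Q_k(x',\text{move})=H/4-\gamma\theta\beta g+\gamma\theta U_k(y)-\chi\ge0.$$
In the other comparison, the terms containing $g$ cancel:
$$Q_k(x',\text{stay})-Q_k(x',\text{probe})=-\tfrac34-(1-\gamma)\gamma\theta U_k(y)+\gamma(1-\chi)+\chi\ge\gamma-\tfrac34>0.$$
Hence $\pi_{k+1}(x')=\text{stay}$. This proves statements 1 and 2 at $k+1$.

Finally, let $i>j$. Starting from $x_i$, the policy $\pi_k$ visits only chain states of index at least $j$, branches of index greater than $j$, and $x_0$. It can be at $y_{j+1,s}$ only at step $i-j-1+s$, and this has probability at most $\theta$. Greediness of $\pi_{k+1}$ gives $(T^{\pi_{k+1}}U_k)(x_i)\ge(T^{\pi_k}U_k)(x_i)-\chi$. By (9) and (10),
$$\delta_k(x_i)\le(W_k\delta_{k-1})(x_i)+\chi\le\beta L+\theta\kappa w_*+\chi=L.$$
The induction is complete.

**The loss.** It follows that $\pi_{K+1}(x_J)=\text{stay}$ for some $K$. This policy has value $z_J$ at $x_J$, whereas always moving has value zero. The arrival time $\tau$ at $x_J$ satisfies $\mathbb E\gamma^\tau=\gamma/(1+\gamma)\ge7/15$. Thus
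$$\mathrm{Loss}_K\ge\tfrac7{15}\cdot\tfrac12H^2(1-e^{-1})\ge H^2/8.\tag{11}$$

**The coefficient.** For a distribution $\mu$ on a finite set, $\|d\mu/d\nu\|_{q,\nu}=\|\mu\,\nu^{-1/p}\|_{\ell^q}$.

Fix a policy $\pi$ and a time $t$. Suppose $x_j$ is the $i$-th chain state from the top at which $\pi$ probes. The pair $(x_j,\text{probe})$ can be occupied at time $t$ only if $\tau=t-(J-j)$ and the previous $i-1$ probes did not enter a branch. This has probability at most $(1-\theta)^{i-1}/H$. Similarly, $y_{j,s}$ is occupied at time $t$ with probability at most $\theta(1-\theta)^{i-1}/H$. Consider the sets
$$D_A=\{(x_j,\text{probe}):j\ge1\},\qquad D_B=\{y_{j,s}:j\ge1\}\times\mathcal A.$$
The restrictions of $\rho(P^\pi)^t$ to these sets have $\ell^q$ norms at most $\theta^{-1/q}/H$ and $\theta^{1/p}/H$, respectively.

Part (a): Use Scheme A. Let $\nu$ give mass $\xi$ to each pair in $D_A$ and spread its remaining mass uniformly over the other pairs. As $\xi\to0$,
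$$C\le\xi^{-1/p}\theta^{-1/q}/H+O(1),\qquad\|\varepsilon_k\|_{p,\nu}\le\xi^{1/p}.$$
By (11), $A(w)\ge H^3\theta^{1/q}/8\ge\Phi/64$.

Part (b): First use Scheme A with $\nu$ uniform on $\mathcal Z$. Then $C\le|\mathcal Z|^{1/p}$ and $\|\varepsilon_k\|_{p,\nu}\le|\mathcal Z|^{-1/p}$, so $A^{\mathrm u}(w)\ge H^2/8$. Since $\Phi\le H^3$, this suffices when $w_*<8/H$.

Otherwise use Scheme B, and construct $\nu$ as in Part (a) with $D_B$ in place of $D_A$. This $\nu$ is action-uniform, and
$$C\max_k\|\varepsilon_k\|_{p,\nu}\le2\kappa\theta^{1/p}/H+o(1)=2\theta^{-1/q}/(Hw_*)+o(1).$$
By (11), $A^{\mathrm u}(w)\ge w_*\Phi/128$.

Part (c): Use Scheme A with $w_\infty=1$ and uniform $\nu$. The Bellman residual is $(I-\Gamma_k)\varepsilon_k$. It equals $-1$ at $(x',\text{probe})$ and $\gamma P(x'|\cdot)$ elsewhere, so its $\ell^1$ norm is at most $4$. Its $L_p(\nu)$ norm is therefore at most $4|\mathcal Z|^{-1/p}$, and (11) gives the claim. $\square$

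**Remark 1.** *The tie-breaking rule is inessential. Adding a small positive constant to each $Q_k$, $k\ge1$, on the pairs $(x,\pi_{k+1}(x))$ makes the greedy policies unique and changes the errors arbitrarily little. Also, $K$ can be made arbitrarily large by starting with error-free iterations, and rewards and errors can be rescaled together.*

## 5 Discussion

We now compare Theorems 3 and 5 with earlier results.

### 5.1 Stationary policies versus sequences of policies

For $t\ge1$, the argument of Lemma 4 with discount $t/(t+1)$ shows that $c(t)\le e(t+1)C$. Proposition 1 then gives amplification $O(H^3)$ for every $n$. Our results show that this estimate is attained when $n=\lfloor H\rfloor$, and that it is too large by a factor of order $H^{1/q}$ for AVI.

The gap between $c(t)$ and $C$ comes from waiting. A sequence of policies can collect probability at a looping state for $H$ steps and then release it all at once. A stationary policy at that state either never releases it or releases it as it arrives.

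### 5.2 $\lambda$-returns versus $n$-step returns

**Corollary 6.** *Let $H\ge8$. The following hold with universal implicit constants.*

*(a) For every $w$,*
$$H^2(H/m)^{1/p}\ \lesssim\ A^{\mathrm u}(w)\ \lesssim\ m\,H^2(H/m)^{1/p}.$$

*(b) Every $\lambda$-return attains the lower order in (a).*

*(c) Every $n$-step return with $n\le H$ attains the upper order, which is $\Theta(H^{2+1/p}n^{1/q})$. For $n\ge2H\ln H$, the amplification is $\Theta(H^2)$.*

*Proof.* Part (a): The upper bound is Theorem 3(a). If $4m>H$, the lower bound follows from $A^{\mathrm u}(w)\ge H^2/8$.

Suppose $4m\le H$. Since $1-\gamma^n\ge\frac12\min\{n/H,1\}$, we have $\mathbb E\min\{N,H\}\le2m$. Markov's inequality gives $\mathbb P(N<4m)\ge1/2$. So some $n<4m$ has $w_n\ge1/(8m)$ and $\gamma^n\ge\gamma^H\ge1/4$. Hence $w_*\ge1/(32m)$, and Theorem 5(b) applies.

Part (b): Here $m=1/(1-\lambda\gamma)$ and $h\le1-\lambda\le1/m$. Apply Theorem 3(b).

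Part (c): If $n\le H$, then $n/2\le m\le n$ and $w_*\ge1/4$. If $n\ge2H\ln H$, then $h=\gamma^{n/2}\le1/H$. Both claims follow from Theorems 3 and 5. $\square$

Every depth in $[1,H]$ belongs to some $\lambda$-return. Thus no average improves by more than a constant factor on the $\lambda$-return with the same contraction modulus, while the $n$-step return with $n\le H$ is worse by a factor of order $n$. Daley et al. [11] compare returns at equal contraction modulus and show, under a model for the temporal-difference errors, that averaging reduces variance. Corollary 6 gives a separate advantage, which remains when the errors have equal norms.

Scheme B shows the cause. Waiting one step pushes a cost just beyond the end of an $n$-step return, so waiting looks better than proceeding. A $\lambda$-return places weight at most $1/m$ on any one cut-off time, which limits this gain.

### 5.3 A single free policy for AVI

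Theorem 4 of [1] concerns the state-value iteration $V_{k+1}=T^*V_k-\varepsilon_k$, with $\pi_K$ greedy w.r.t. $V_{K-1}$. Its coefficients are all bounded by
$$C'=\sup_{\pi,\,t_1,\,t_2}\left\|\frac{d(\rho(P^\pi)^{t_1}(P^{\pi^*})^{t_2})}{d\nu}\right\|_{2,\nu}.$$
With its parameters set to $p=1$ and $r=1/2$, and for iterates bounded by $HR_{\max}$, that theorem implies
$$\|V^*-V^{\pi_K}\|_{1,\rho}\le2\gamma H^2C'\max_k\|\varepsilon_k\|_{2,\nu}+4\gamma^{K+1}H^3R_{\max}.\tag{12}$$

**Proposition 7.** *For every integer $H\ge8$, there are a finite MDP and distributions $\rho,\nu$ such that, for every $K\ge H+2$, some run of AVI satisfies*
$$\|V^*-V^{\pi_K}\|_{1,\rho}\ge H/11\ge\tfrac1{12}H^{5/2}C'\max_k\|\varepsilon_k\|_{2,\nu}.$$
*In particular, (12) is false for $H\ge576$ and large $K$.*

*Proof.* Start at an entry state that leads to a state $u$ with probability $1/H$, and otherwise to itself. There is an absorbing sink. For each $l=1,\dots,H$, there is a deterministic path of $l$ states whose last state $y_l$ leads to the sink. The state $u$ has three actions:

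- *quit* leads to the sink, with reward $0$;
- *stay* loops at $u$, with reward $-1/5$;
- *probe* leads to the first state of a uniformly chosen path, with reward $-1/5$.

Elsewhere the actions are identical and the rewards are zero. So $V^*=0$, and quit is the unique optimal action at $u$.

Take $V_0=0$. For each $l$, add $1$ at $y_l$ when forming $V_{K-1-l}$, and make no other errors. The first state of path $l$ then has value $\gamma^{l-1}$ at iteration $K-2$, and zero at all other iterations. Hence
$$V_{K-1}(u)=-\tfrac15+\gamma(1-\gamma^H)\ge\tfrac3{10}.$$
As $-\frac15+\frac3{10}\gamma>0$, the policy $\pi_K$ stays at $u$. Its loss is $\frac\gamma{1+\gamma}\cdot\frac H5\ge H/11$. All iterates are bounded by $1\le HR_{\max}$.

Under any $\pi$ followed by $\pi^*$, a path can be entered only immediately after the first arrival at $u$. Each $y_l$ therefore has probability at most $H^{-2}$ at any given time. Let $\nu(y_l)=\xi$, with the remaining mass spread uniformly. Then $C'\max_k\|\varepsilon_k\|_{2,\nu}\le H^{-3/2}+o(1)$ as $\xi\to0$, which proves the claim. $\square$

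Since $C\le C'$, Theorem 3(a) shows that $5/2$ is the correct exponent for $C'$ as well. The proof in [1] substitutes its one-sided inequality (9) into its inequality (10), where the operator $P^{\pi^*}-P^{\pi_K}$ is not positive. The missing side involves products of all the greedy policies, as in [7]. We recall that the later treatment in [12] includes such products, so we claim no priority for noticing that the proof needs them. Proposition 7 and Theorem 3 determine the cost of leaving them out.

### 5.4 Per-step versus discounted coverage

Xie and Jiang [13] observe that analyses of AVI and API use per-step coefficients, whereas Bellman residual minimization needs only discounted occupancies. Theorem 3 shows that occupancies suffice for the iterative methods too, provided they are discounted by $\sqrt\gamma$.

For AVI, the discount $\gamma$ itself gives no bound linear in the errors. To see this, start the example of Proposition 7 at $u$ and use $M$ paths, with an error $\gamma^{-l}$ at $y_l$ and $\nu(y_l)=\xi\gamma^{2l}$. Then $V_{K-1}(u)=4/5$, so the loss is $H/5$. Each nonzero error has $L_2(\nu)$ norm $\sqrt\xi$. The $\gamma$-discounted occupancy of any stationary policy gives $y_l$ mass at most $\gamma^l/(HM)$, so its density has $L_2(\nu)$ norm at most $(H\sqrt{M\xi})^{-1}+O(1)$. Letting $\xi\to0$ gives amplification at least $H^2\sqrt M/5$, which is unbounded for fixed $\gamma$.

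## 6 Conclusion

The common factor $H^2$ in the bounds for AVI, API and their intermediates depends on covering sequences of policies. When only stationary policies are covered, the amplification is $\Theta(H^{2+1/p}m^{1/q})$ for every average of multi-step returns. Sampling actions uniformly removes a factor of order $m$ for $\lambda$-returns, which is the most possible. It does not change the order for $n$-step returns with $n\le H$.

Two questions remain open. For action-uniform $\nu$ and irregular weights, the upper bound involves $h$ and the lower bound involves $w_*$, and these need not have the same order. In addition, our lower bounds use worst-case errors, as in the error model of [1]. We have not shown that a particular regression method produces them.

## References

[1] A.-m. Farahmand, R. Munos, and Cs. Szepesvári. Error propagation for approximate policy and value iteration. *NIPS*, 2010 (extended version).

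[2] D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[3] B. Scherrer and C. Thiery. Performance bound for approximate optimistic policy iteration. Technical report, INRIA, 2010.

[4] B. Scherrer. Performance bounds for λ policy iteration and application to the game of Tetris. *Journal of Machine Learning Research*, 14, 2013.

[5] B. Lesner and B. Scherrer. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.

[6] R. Munos. Error bounds for approximate policy iteration. *ICML*, 2003.

[7] R. Munos. Performance bounds in $L_p$ norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 2007.

[8] B. Scherrer, V. Gabillon, M. Ghavamzadeh, and M. Geist. Approximate modified policy iteration. *ICML*, 2012. arXiv:1205.3054.

[9] S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

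[10] Z. Zhang, X. Ji, and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. *COLT*, 2022.

[11] B. Daley, M. White, and M. C. Machado. Averaging $n$-step returns reduces variance in reinforcement learning. *ICML*, 2024.

[12] A.-m. Farahmand. *Regularization in Reinforcement Learning*. PhD thesis, University of Alberta, 2011.

[13] T. Xie and N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: a theoretical comparison. *UAI*, 2020.
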